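# A short proof of the unidentifiability of the Bellman likelihood in a Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal action-value function of a Markov decision process (MDP) can be learned with a likelihood built from Bellman's optimality equations. Guo, Ho and Singh (2025) proved that this likelihood is unidentifiable, whatever the data, when an undiscounted MDP has a non-goal recurrent state. It is constant along half-lines that start from a set of positive Lebesgue measure and point along the vector $u$ of maximal probabilities of reaching that state. Their proof constructs the set and the end points of the half-lines, and verifies the construction by cases.

We give a short, self-contained proof that needs neither construction. Far along any line parallel to $u$, the Bellman residual is affine with slope zero. Countably many translates of the required set therefore cover the parameter space, so the set cannot be null. The argument uses fewer assumptions and shows that *every* line parallel to $u$ ends in a flat half-line.

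**Keywords:** Bayesian reinforcement learning, Stochastic shortest path, Bellman residual, Identifiability

## 1 Introduction

An agent that learns to make sequential decisions must judge how much its data say about the best course of action. In an MDP, the best actions are read off the optimal action-value function $Q^*$, so it is natural to keep a posterior distribution for $Q^*$. Guo et al. [2025] do so with a likelihood that measures how well a candidate $\theta$ satisfies the Bellman optimality equations (BOEs).

Their main structural result, Theorem 4, exposes a weakness of this likelihood. If some policy keeps returning to a non-goal state, then the likelihood is constant on each of a large family of parallel half-lines, even after every state-action pair has been observed. A proof must account for both the direction of these half-lines and their starting points.

**The direction.** The half-lines point along the vector $u$ of maximal probabilities of reaching the recurrent state. This vector solves the BOEs with zero rewards, as backward induction shows in a few lines. No proof can bypass this fact, because the theorem implies it (Section 4.1).

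**The starting points.** The BOEs are non-linear, so adding a multiple of $u$ to $\theta$ may change the residual. The original proof specifies a region where $\theta$ and $u$ have common maximising actions, then computes how far $\theta$ can move before this agreement is lost. We remove this part of the proof.

**Approach and contributions.** Instead of looking for good starting points, we start anywhere and move far enough along $u$. Our contributions are the following.

1. We prove the unidentifiability theorem, in a stronger form, in three short steps (Theorem 1). The proof invokes no result of Guo et al. and no existence theorem for optimal policies.
2. As a complement that the proof does not need, we identify the largest possible set of starting points and the exact end points of the half-lines (Proposition 2).
3. For completeness, we also prove the other theorem of Guo et al., the closed form of the posterior (Theorem 3). There we only condense their argument.

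Section 2 fixes the model and Section 3 reviews earlier work. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All proofs are in Appendix A.

### 1.1 Notations

Inequalities and limits of functions on finite sets are pointwise, and $f\vee h$ is the pointwise maximum. The Gaussian density with mean $m$ and covariance $\Sigma$ is $\mathcal N(\cdot\,;m,\Sigma)$. The maximum of the empty set is $-\infty$.

## 2 Preliminaries

### 2.1 MDPs and non-goal recurrent states

The MDP has a finite state space $\mathcal S$, finite non-empty action sets $\mathcal A_s$ and transition probabilities $p^S(s'|s,a)$. Each goal state has a single action and is absorbing. For a function $v$ of states and a function $q$ of state-action pairs, write

$$
(Pv)(s,a)=\sum_{s'\in\mathcal S}p^S(s'|s,a)\,v(s'),\qquad (Mq)(s)=\max_{a\in\mathcal A_s}q(s,a).
$$

A *decision rule* $\mu$ selects an action $\mu(s)\in\mathcal A_s$ at each state. A *policy* $\pi=(\pi_1,\pi_2,\dots)$ is a sequence of decision rules, applied at times $1,2,\dots$ after a given initial pair $(S_0,A_0)$.

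A non-goal state $s^r$ is *recurrent* if the process started at $s^r$ returns there with probability one under some initial action and some policy. For such a state, define

$$
u(s,a)=\sup_\pi\; p^\pi\big(S_t=s^r\text{ for some }t\ge1\,\big|\,S_0=s,\,A_0=a\big). \tag{1}
$$

Then $u$ vanishes at goal pairs, and recurrence gives

$$
(Mu)(s^r)=1. \tag{2}
$$

The policy class in (1) is the one used by Guo et al.¹

¹ Other usual classes give the same $u$. In a finite MDP, a single deterministic stationary policy maximises the probability of reaching a given set from every state, among all history-dependent policies [Baier and Katoen, 2008, Section 10.6.1]. We do not use this fact.

### 2.2 The tabular Bellman likelihood

Let $\Theta\cong\mathbb R^{d_\Theta}$ be the space of real functions of state-action pairs that vanish at goal pairs. This is the tabular model for $Q^*$, and $u\in\Theta$. The reward that the BOEs assign to $\theta\in\Theta$ is

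$$
g(\theta)=\theta-PM\theta .
$$

The map $g$ is continuous, and $g(\lambda\theta)=\lambda g(\theta)$ for $\lambda>0$. For a finite dataset $\mathcal D$ of state-action-reward triples and $\epsilon>0$, the likelihood is

$$
L(\theta|\mathcal D)=\prod_{(s,a,r)\in\mathcal D}\mathcal N\big(r;\,g(\theta)(s,a),\,\epsilon^2\big). \tag{3}
$$

It depends on $\theta$ only through $g(\theta)$.

## 3 Related work

**Works on the Bellman likelihood.** The theorem and the direction $u$ are due to Guo et al. [2025]. Their proof (their Appendix A.3) introduces the set of pairs from which $s^r$ is reachable, a region defined by intersecting sets of maximisers, and a threshold given by a threefold maximum of difference quotients. It checks by cases that $M(\theta+cu)=M\theta+cMu$ in this region beyond the threshold, and then derives the equation for $u$ by first-step analysis. We keep the equation for $u$ and dispense with the rest.

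Ho et al. [2026] return to the result. They obtain invariance on a region $\mathcal O^\phi$ attached to a policy $\phi$ built from $u$, and compare the likelihood mass of this region with that of a proper policy. We have not seen the proofs in their appendix, so we compare with the shortest policy-based argument we know. It picks a policy that is greedy for $u$, checks that the parameters for which this policy is greedy form a cone that has interior and is stable under adding $u$, and uses the linearity of $g$ on that cone. That argument is also short and needs the same equation for $u$. Ours needs neither the policy nor the cone, and treats every $\theta$ at once.

**Works on reachability.** The finite-horizon recursion in Step 1 of our proof is classical [Puterman, 1994; Baier and Katoen, 2008]. It is also well known that recurrent behaviour can give the reachability equations several solutions; see, for example, Haddad and Monmege [2014].

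**Other relevant works.** The idea of following a ray until a piecewise-linear Bellman operator becomes affine is familiar from the invariant half-lines of Kohlberg [1980]. We borrow this viewpoint but not his theorem. Lee and Yang [2026] study the decomposition of the squared Bellman residual into quadratic pieces indexed by policies.

## 4 Properties of the likelihood and the posterior

### 4.1 Unidentifiability

**Theorem 1.** *Let $s^r$ be a non-goal recurrent state of a finite MDP, and let $u$ be given by (1).*

1. *For every $\theta\in\Theta$, the function $c\mapsto g(\theta+cu)$ is constant for all sufficiently large $c$.*
2. *There is a set $\mathcal O\subseteq\Theta$ of infinite Lebesgue measure such that every $\theta\in\mathcal O$ has a constant $c_\theta\le0$ with*
$$
L(\theta|\mathcal D)=L(\theta+cu|\mathcal D)\qquad\text{for all } c>c_\theta,\ \text{all }\epsilon>0\text{ and all datasets }\mathcal D .
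$$

*Proof.* Given in Appendix A.1. ∎

Part 2 contains Theorem 4 of Guo et al. [2025]. They also assume that a proper policy exists, that every improper policy has value $-\infty$ at some state, that rewards are deterministic or Gaussian, and that $s^r$ is reachable from the initial distribution. None of these assumptions is needed.

The only fact about $u$ that enters the argument is $g(u)=0$, and this fact is necessary. Indeed, suppose the invariance in part 2 holds at some $\theta$. A one-point dataset shows that $|r-g(\theta+cu)(s,a)|$ is constant for $c>c_\theta$. Continuity in $c$ then gives

$$
g(\theta+cu)=g(\theta)\qquad\text{for all }c\ge c_\theta . \tag{4}
$$

Dividing by $c$ and letting $c\to\infty$ yields $g(u)=0$.

### 4.2 The exact extent of the flat half-lines

The proof of Theorem 1 takes $c_\theta=0$ and

$$
\mathcal O=\{\theta\in\Theta:\ g(\theta+cu)=g(\theta)\text{ for all }c\ge0\}. \tag{5}
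$$

By (4), this is the largest set for which the theorem holds. It can be described explicitly afterwards. Let $\mathcal S'$ be the set of states that follow some state-action pair with positive probability.

**Proposition 2.** *A parameter $\theta$ lies in $\mathcal O$ if and only if $\theta(s,\cdot)$ and $u(s,\cdot)$ have a common maximiser at every $s\in\mathcal S'$. For such $\theta$, the equality $g(\theta+cu)=g(\theta)$ holds if and only if $c\ge c^*_\theta$, where*

$$
c^*_\theta=\max\left\{\frac{\theta(s,a)-M\theta(s)}{Mu(s)-u(s,a)}\ :\ s\in\mathcal S',\ a\in\mathcal A_s,\ u(s,a)<Mu(s)\right\}\le0 .
$$

*Proof.* Given in Appendix A.2. ∎

Guo et al. require a common maximiser at each state from which $s^r$ is reachable. At the other states $u(s,\cdot)=0$ and the condition is automatic, so their set is contained in $\mathcal O$. By (4), no valid threshold is smaller than $c_\theta^*$. Thus the explicit information in the original proof is retained as well.

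### 4.3 The posterior under a Gaussian prior

Let $\mathcal D=\{(s_i,a_i,r_i)\}_{i=1}^n$ and $r=(r_1,\dots,r_n)^T$, and take the prior $\mathcal N(0,\sigma^2I)$ on $\Theta$. Let $\ell$ range over all ways of selecting one action at each state of $\mathcal S_{\mathcal D}=\bigcup_i\operatorname{supp}p^S(\cdot|s_i,a_i)$. Define a set $E^\ell$ and an $n\times d_\Theta$ matrix $B^\ell$ by

$$
E^\ell=\{\theta:\ \theta(s,\ell(s))=M\theta(s)\text{ for all }s\in\mathcal S_{\mathcal D}\},
$$

$$
(B^\ell\theta)_i=\theta(s_i,a_i)-\sum_{s\in\mathcal S_{\mathcal D}}p^S(s|s_i,a_i)\,\theta(s,\ell(s)),
$$

and put

$$
\Gamma^\ell=(\sigma^2B^\ell {B^\ell}^T+\epsilon^2I)^{-1},\qquad 
m^\ell=\sigma^2{B^\ell}^T\Gamma^\ell r,\qquad 
\Sigma^\ell=\sigma^2I-\sigma^4{B^\ell}^T\Gamma^\ell B^\ell .
$$

**Theorem 3** [Guo et al., 2025, Theorem 3]**.** *For measurable $E\subseteq\Theta$, let*

$$
Z(E)=\sum_\ell\mathcal N\big(r;0,(\Gamma^\ell)^{-1}\big)\int_{E\cap E^\ell}\mathcal N(\theta;m^\ell,\Sigma^\ell)\,\mathrm d\theta .
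$$

*The marginal likelihood is $Z(\Theta)$, and $p(\theta\in E|\mathcal D)=Z(E)/Z(\Theta)$.*

*Proof.* Given in Appendix A.3. ∎

## 5 Illustrative example

We add a second loop to the two-state example of Guo et al. At the only non-goal state $s^r$, actions $a^1$ and $a^3$ return to $s^r$, while $a^2$ leads to the goal. Each of these actions has reward $-1$. Writing $\theta_i=\theta(s^r,a^i)$, we have $u=(1,0,1)$ and

$$
g(\theta)=\big(\theta_1-\max_i\theta_i,\ \ \theta_2,\ \ \theta_3-\max_i\theta_i\big).
$$

For any $\theta$, the vector $g(\theta+cu)$ stops changing once $c\ge\theta_2-\max(\theta_1,\theta_3)$. Hence $\mathcal O=\{\max(\theta_1,\theta_3)\ge\theta_2\}$. This set is not convex and is larger than the cone of any single policy.

The true value $Q^*=(-2,-1,-2)$ lies outside $\mathcal O$. The likelihood is nevertheless constant on the half-line $\{Q^*+cu:c\ge1\}$, as part 1 of Theorem 1 predicts.

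## 6 Discussion and conclusion

The unidentifiability theorem follows from the equation $g(u)=0$, the fact that a maximum of finitely many lines is eventually one line, and the fact that countably many null sets cannot cover $\mathbb R^{d_\Theta}$.

The Gaussian form of (3) plays no part, so the theorem holds for any likelihood that depends on $\theta$ through $g(\theta)$. Steps 2 and 3 of the proof also apply unchanged to any linear parametrisation of $Q^*$ whose range contains $u$. The finiteness of the state and action sets is used in Step 2, and we make no claim for infinite ones.

## References

Baier, C. and Katoen, J.-P. (2008). *Principles of Model Checking*. MIT Press.

Guo, J., Ho, C. W., and Singh, S. S. (2025). Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

Haddad, S. and Monmege, B. (2014). Reachability in MDPs: Refining convergence of value iteration. In *Reachability Problems (RP 2014)*. Springer.

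Ho, C. W., Singh, S. S., and Guo, J. (2026). Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845.

Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Mathematics of Operations Research*, 5(3):366–372.

Lee, D. and Yang, H. (2026). Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

## Appendix A Proofs

### A.1 Unidentifiability

*Proof of Theorem 1.*

***Step 1: $u=PMu$.*** Let $e$ be the indicator of $s^r$. Let $h^\pi_n(s,a)$ be the probability, starting from $(s,a)$ and following $\pi$, of visiting $s^r$ at one of the times $1,\dots,n$. For $\pi=(\mu,\pi')$, conditioning on $S_1$ gives

$$
h^\pi_{n+1}=P\big(e\vee h^{\pi'}_n(\cdot,\mu(\cdot))\big).
$$

Put $u_0=0$ and $u_{n+1}=P(e\vee Mu_n)$. By induction, $h_n^\pi\le u_n$ for every $\pi$, and one policy attains equality at all pairs: if $\pi'$ does so for $n$, then $(\mu,\pi')$ does so for $n+1$ when $\mu(s)$ maximises $u_n(s,\cdot)$.

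Since $h_n^\pi$ increases with $n$, we get $u_n\uparrow\sup_\pi\sup_n h_n^\pi=u$. Passing to the limit in the recursion gives $u=P(e\vee Mu)$. Finally, $Mu\ge e$ by (2), so $u=PMu$.

***Step 2: every line parallel to $u$ is eventually flat.*** Fix $\theta\in\Theta$. At each state $s$,

$$
M(\theta+cu)(s)=\max_{a\in\mathcal A_s}\,[\theta(s,a)+c\,u(s,a)]
$$

is a maximum of finitely many affine functions of $c$. For large $c$ it coincides with one of them, whose slope is the largest one, $Mu(s)$. As $\mathcal S$ is finite, there is a function $b$ of states such that $M(\theta+cu)=b+cMu$ for all large $c$. For these $c$,

$$
g(\theta+cu)=\theta-Pb+c\,(u-PMu)=\theta-Pb .
$$

This proves part 1.

***Step 3: the starting points are not a null set.*** The set $\mathcal O$ in (5) is closed because $g$ is continuous. By Step 2, every $\theta$ satisfies $\theta+nu\in\mathcal O$ for some integer $n$. The countably many translates $\mathcal O-nu$ therefore cover $\Theta$, so $\mathcal O$ has positive measure. Homogeneity of $g$ gives $2\mathcal O=\mathcal O$, so this measure is infinite. Since $L$ depends on $\theta$ only through $g(\theta)$, part 2 holds with $c_\theta=0$. ∎

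### A.2 The exact extent of the flat half-lines

*Proof of Proposition 2.* Since $u=PMu$, for all $\theta$ and $c$ we have

$$
g(\theta+cu)-g(\theta)=P\Delta_c,\qquad \Delta_c=M\theta+cMu-M(\theta+cu).
$$

If $\Delta_c$ is non-negative throughout $\mathcal S'$, or non-positive throughout $\mathcal S'$, then $P\Delta_c=0$ exactly when $\Delta_c$ vanishes on $\mathcal S'$.

For $c>0$ we have $\Delta_c(s)\ge0$, with equality exactly when $\theta(s,\cdot)$ and $u(s,\cdot)$ have a common maximiser. This gives the description of $\mathcal O$.

Now let $\theta\in\mathcal O$ and $c\in\mathbb R$, and let $a_s$ be a common maximiser at $s\in\mathcal S'$. Then

$$
\Delta_c(s)=(\theta+cu)(s,a_s)-M(\theta+cu)(s)\le0 .
$$

Equality holds exactly when $c\,[Mu(s)-u(s,a)]\ge\theta(s,a)-M\theta(s)$ for every $a\in\mathcal A_s$. This inequality is automatic when $u(s,a)=Mu(s)$. The remaining inequalities, over all $s\in\mathcal S'$, say that $c\ge c^*_\theta$. ∎

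### A.3 The posterior under a Gaussian prior

*Proof of Theorem 3.* Fix $\ell$ and omit it from the notation. Let $X\sim\mathcal N(0,\sigma^2I)$ and $Y=BX+\epsilon\xi$, where $\xi$ is an independent standard Gaussian vector. Then $Y$ has covariance $\Gamma^{-1}$. The vector $W=X-\sigma^2B^T\Gamma Y$ is uncorrelated with $Y$, hence independent of it, and has covariance $\Sigma$. This covariance is non-singular because $(X,\xi)\mapsto(W,Y)$ is invertible. Factorising the density of $(X,Y)$ in both orders gives

$$
\mathcal N(r;B\theta,\epsilon^2I)\,\mathcal N(\theta;0,\sigma^2I)=\mathcal N(r;0,\Gamma^{-1})\,\mathcal N(\theta;m,\Sigma).
$$

On $E^\ell$, the left side is the likelihood times the prior density. The sets $E^\ell$ cover $\Theta$, and any two of them meet inside a hyperplane. Integrating over $E\cap E^\ell$ and summing over $\ell$ therefore gives

$$
\int_E L(\theta|\mathcal D)\,\mathcal N(\theta;0,\sigma^2I)\,\mathrm d\theta=Z(E).
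$$

Both assertions follow. ∎
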